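\documentclass[12pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem*{theor}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{\bf Permanent Bias in the Schatte Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Consider a random walk $S_k=X_1+\dots+X_k$ with independent, identically distributed steps, and write $F_n(t,x)$ for the proportion of the fractional parts $\{S_1x\},\dots,\{S_nx\}$ not exceeding $t\in(0,1)$. With $f_t(y)=\one\{\{y\}\le t\}-t$, put
\[
T_n(x,t)=\sum_{k=1}^n f_t(S_kx)=n\bigl(F_n(t,x)-t\bigr).
\]
We ask whether, once the walk is known, a frequency $x\ne0$ can be chosen so that $F_n(t,x)>t$ for all large $n$. The set of such frequencies lies between
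\[
\mathcal B_t^*=\{x\ne0:T_n(x,t)\to+\infty\}\quad\text{and}\quad
\mathcal B_t=\{x\ne0:\inf\nolimits_nT_n(x,t)>-\infty\}.
\]
Let $\mathcal L^*$ and $\mathcal L$ be the sets of levels $t\in(0,1)$ for which $\mathcal B_t^*$, respectively $\mathcal B_t$, is nonempty. We write $\dim$ for Hausdorff dimension.

\begin{theor}
Assume that $X_1$ is bounded and has a bounded density.
\begin{itemize}
\item[\rm(i)] If $\E X_1\ne0$, then for each fixed $t\in(0,1)$,
\[
\dim\mathcal B_t^*=\dim\mathcal B_t=\dim\bigcup_{0<s<1}\mathcal B_s=\frac12\qquad\text{a.s.}
\]
\item[\rm(ii)] If $\E X_1=0$, then for each fixed $t\in(0,1)$, with probability one,
\[
\liminf_{n\to\infty}T_n(x,t)=-\infty\ \text{ and }\ \limsup_{n\to\infty}T_n(x,t)=+\infty\quad\text{for all }x\ne0.
\]
\item[\rm(iii)] If $\E X_1=0$, then nevertheless $\dim\mathcal L^*=\dim\mathcal L=1/2$ a.s. More precisely, fix a compact set $K\subset(0,1)$. If $\dim K<1/2$, then $\mathcal L\cap K=\emptyset$ a.s. If $\dim K>1/2$, then
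\[
\dim(\mathcal L^*\cap K)=\dim(\mathcal L\cap K)=\dim K-\frac12\qquad\text{a.s.}
\]
\end{itemize}
\end{theor}

\bigskip
The hypothesis on $X_1$ is that of Raseta \cite{Ra}, who approximated $n^{-1/2}T_n(x,\cdot)$ by Gaussian processes for fixed $x$. Laws of the iterated logarithm for fixed $x$ are due to Schatte \cite{Sc}, Berkes and Raseta \cite{BRa}, and Berkes and Borda \cite{BB}. By Fubini's theorem they show that $\mathcal B_t$ has Lebesgue measure zero, and we know of no sharper earlier statement. One-sided bounds for the nonrandom sequence $\{kx\}$ were studied by Dupain and S\'os \cite{DS} and by Boshernitzan and Ralston \cite{BR}. Two probabilistic results are close in spirit to part (i). Normand and Vir\'ag \cite{NV} found the dimension of the set of $x$ at which $\sum_{k\le n}U_ke^{2\pi ikx}$, with i.i.d.\ rotation invariant $U_k$, is infinitely often unusually large. Prigent and Roberts \cite{PR} showed that the times at which their dynamical ``switch'' walk tends to $+\infty$ form a set of dimension $1/2$.

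The following heuristic explains the theorem. A given frequency keeps $T_k$ positive up to time $n$ with probability about $n^{-1/2}$. The first $n$ steps distinguish about $n$ frequencies if there is a drift, and about $\sqrt n$ if there is none. So the surviving frequencies resemble a branching process, which is supercritical in case (i) and critical in case (ii). Letting $t$ range over an interval of length $\eps$ raises the mean offspring by about $\sqrt\eps$, which leads to (iii). The frequencies have no actual branching property, however. We use instead upper and lower bounds for the variance of a martingale, both obtained by Fourier analysis (Lemmas \ref{up} and \ref{low}).

Multiplying the steps by nonzero rationals, we may restrict $\theta=(x,t)$ to $I\times H$, where $I=[4,5)$ and $H$ is a compact subinterval of $(0,1)$. All arguments apply equally to $-f_t$, so in (ii) only the lower limit needs proof. Positive constants $c,C$ may depend on $H$, on the law of $X_1$, and on the exponents $\gamma,p$ introduced below. We write $\E_n,\PP_n$ for conditioning on the completed $\sigma$-field $\mathcal F_n=\sigma(X_1,\dots,X_n)$. Completeness makes all suprema below measurable. Data in conditional statements may be $\mathcal F_n$-measurable, and families of stopping times are assumed jointly measurable.

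Put $e(y)=e^{2\pi iy}$ and $\varphi(u)=\E e(uX_1)$. Then
\begin{equation}\label{phi}
|\varphi(u)|\le1-c\min(1,u^2),\qquad\sum_{h\in\mathbb Z}|\varphi(hx-y)|^2\le C\quad(x\in I,\ y\in\mathbb R).
\end{equation}
The second bound is Parseval's identity for the periodization of a bounded function with bounded support. The densities $p_i$ of $S_i$ satisfy
\begin{equation}\label{green}
\sum_{i=1}^mp_i\le C\sqrt m,\qquad\text{and}\qquad\sum_{i=1}^\infty p_i\le C\quad\text{if }\E X_1\ne0.
\end{equation}
Indeed, $p_i\le\int|\varphi|^i\le Ci^{-1/2}$ for $i\ge2$. If $|X_1|\le B$, the Markov property gives $\sum p_i(\xi)\le C\sum_{i\ge0}\PP(|S_i-\xi|\le B)\le C\sum_{i\ge0}\PP(|S_i|\le2B)$, which is finite when there is a drift.

Let $P_xg(y)=\E g(y+X_1x)$. Call $g$ \emph{centered} if it is bounded, Borel, $1$-periodic and has mean zero. For such $g$, (\ref{phi}) gives $\|P_x^kg\|_\infty\le Ce^{-ck}\|g\|_\infty$. Hence $R_xg=\sum_{k\ge0}P_x^kg$ satisfies $R_xg-P_xR_xg=g$ and $\|R_xg\|_\infty\le C\|g\|_\infty$. It follows, as in Gordin's method, that the partial sums of $g(S_kx)$ differ by a bounded amount from a martingale with bounded increments. For $g=f_t$ we write
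\[
G_\theta=R_xf_t,\qquad d_k(\theta)=G_\theta(S_kx)-P_xG_\theta(S_{k-1}x),\qquad M_n(\theta)=\sum_{k=1}^nd_k(\theta),
\]
and fix $C_0\ge1$ with $|d_k|\le C_0$ and $|M_n-T_n|\le C_0$. The Fourier coefficients of $G_\theta$ are $\hat G_\theta(0)=0$ and $\hat G_\theta(h)=\hat f_t(h)/(1-\varphi(hx))=O(1/|h|)$. Thus, with a uniformly bounded centered function $g$ depending on $x,s,t$,
\begin{equation}\label{cov}
\begin{gathered}
\E_{k-1}d_k(x,s)d_k(x,t)=\Gamma_x(s,t)+g(S_{k-1}x),\\
\Gamma_x(s,t)=\sum_{h\ne0}\hat f_s(h)\overline{\hat f_t(h)}\,\frac{1-|\varphi(hx)|^2}{|1-\varphi(hx)|^2}.
\end{gathered}
\end{equation}
This is the limiting covariance of the empirical process, in the form given in \cite{BB}. The fractions in it lie between $c$ and $C$.

For $w\ge0$ let $\tau_n(w,\theta)=\inf\{k\ge n:w+M_k(\theta)-M_n(\theta)\le0\}$. Given $A\ge1$, put
\[
\tau(\theta)=\tau_0(A,\theta),\qquad W_n(\theta)=(A+M_n(\theta))\one\{\tau(\theta)>n\}.
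\]
Then $x\in\mathcal B_t$ if and only if $\tau(x,t)=\infty$ for some integer $A$. We need six lemmas. The first uses the Lyapunov function method for walks in wedges (see \cite{MPW}).

\begin{lemma}\label{surv}
For $m\ge1$ we have
\begin{align}
\PP_n\bigl(\tau_n(w,\theta)>n+m\bigr)&\le C(w+1)m^{-1/2},\label{one}\\
\PP\bigl(\tau(x,s)\wedge\tau(x,t)>m\bigr)&\le CA^{3/2}m^{-1/2-c\sqrt{|t-s|}}.\label{two}
\end{align}
\end{lemma}

\begin{proof}
The starting point of the walk plays no role, so take $n=0$. The martingale $U_k=w+C_0+M_k(\theta)$ is nonnegative for $k\le\tau_0(w,\theta)$. Let $\tau'\le\tau_0(w,\theta)$ be a stopping time, $0\le\alpha\le1/2$ and $D\ge1$. Suppose that $\E U_\sigma^{1+\alpha}\le D$ for all bounded stopping times $\sigma\le\tau'$. We claim that
\begin{equation}\label{claim}
\PP(\tau'>m)\le CDm^{-(1+\alpha)/2}.
\end{equation}
This is trivial if $U_0\ge\sqrt m$. Otherwise let $\sigma=m\wedge\tau'\wedge\inf\{k:U_k\ge\sqrt m\}$, so that $U_\sigma\le C\sqrt m$. By (\ref{cov}) and optional stopping,
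\[
c\,\E\sigma\le\E U_\sigma^2+C\le CDm^{(1-\alpha)/2}.
\]
Since $\tau'>m$ implies $\sigma=m$ or $U_\sigma\ge\sqrt m$, Markov's inequality gives (\ref{claim}). The case $\alpha=0$, $D=w+C_0$ is (\ref{one}).

In (\ref{two}) we may now assume $\delta=t-s>0$. Let $\Sigma$ be the matrix of $\Gamma_x$ on $\{s,t\}$. We have $\|af_s+bf_t\|_2^2\ge s(1-t)(a+b)^2+\delta(1-t)b^2$, so the eigenvalues of $\Sigma$ lie in $[c\delta,C]$. Put $\tau'=\tau(x,s)\wedge\tau(x,t)$ and
\[
U_k=A+C_0+M_k(x,t),\quad U_k'=A+C_0+M_k(x,s),\quad Z_k=\Sigma^{-1/2}(U_k',U_k)^{\mathsf T}.
\]
For a small constant $c_1$, the linear form $\ell$ with $\ell(\Sigma^{-1/2}(u',u)^{\mathsf T})=c_1(u'+u)$ satisfies $|\ell(z)|\le|z|$. For $k\le\tau'$ we have $|Z_k|\le C_1\delta^{-1/2}\ell(Z_k)$, where $C_1\ge1$. Set $\alpha=\sqrt\delta/(20C_1)$ and $\rho=C_2\delta^{-2}$, with $C_2$ large, and define
\[
r=(\rho^2+|z|^2)^{1/2},\qquad\Psi(z)=\ell(z)r^\alpha-5\alpha(r^{1+\alpha}-\rho^{1+\alpha}).
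\]
The Laplacian of $r^\beta$ is $\beta r^{\beta-2}(2+(\beta-2)|z|^2/r^2)$. So the Laplacian of $\ell r^\alpha$ is at most $4\alpha r^{\alpha-1}$, and that of $r^{1+\alpha}$ is at least $r^{\alpha-1}$. Thus $\tr\nabla^2\Psi\le-\alpha r^{\alpha-1}$. The derivatives of $\Psi$ of order $i=2,3$ are $O(r^{1+\alpha-i})$. Since $r^{1+\alpha}-\rho^{1+\alpha}\le2r^\alpha|z|$, we also have
\begin{equation}\label{Psi}
\Psi(Z_k)\ge\tfrac12\ell(Z_k)^{1+\alpha}\ge cU_k^{1+\alpha}\qquad(k\le\tau').
\end{equation}

The jumps of $Z$ are $O(\delta^{-1/2})$. By (\ref{cov}), the conditional covariance matrix of $Z_{k+1}-Z_k$ is $\mathrm{Id}+g(S_kx)$, where $g$ has centered entries of size $O(1/\delta)$. Consider
\[
N_k=\Psi(Z_k)+\tfrac12\tr\bigl(\nabla^2\Psi(Z_k)\,R_xg(S_kx)\bigr).
\]
The second term is $O(\rho^{-1/2}/\delta)=O(1)$. Taylor's formula and the identity $P_xR_xg-R_xg=-g$ give, with $r=r(Z_k)$,
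\[
\E_kN_{k+1}-N_k=\tfrac12\tr\nabla^2\Psi(Z_k)+O(\delta^{-3/2}r^{\alpha-2})\le0,
\]
provided $C_2$ is large enough. Finally $\Psi(Z_0)\le CA(CA\delta^{-2})^\alpha\le CA^{3/2}$, because $\delta^{-\sqrt\delta}$ is bounded. By (\ref{Psi}) and optional stopping, (\ref{claim}) applies with $D=CA^{3/2}$.
\end{proof}

The next lemma makes it unnecessary to estimate joint survival probabilities at two different frequencies.

\begin{lemma}\label{up}
Let $\nu$ be a finite measure on $H$, let $\sigma(\theta)$ be stopping times, and put $Y_k=\iint M_{k\wedge\sigma(\theta)}(\theta)\,dx\,d\nu(t)$. Then
\[
\E_n(Y_{n+m}-Y_n)^2\le C\sqrt m\int_I\nu\{t:\sigma(x,t)>n\}^2\,dx.
\]
If $\E X_1\ne0$, the factor $\sqrt m$ can be replaced by $\log^2(2m)$.
\end{lemma}

\begin{proof}
For a Borel set $E\subset I\times H$ with sections $E_x$, put
\[
\Phi_E(\xi)=\iint_EG_\theta(\xi x)\,dx\,d\nu(t),\qquad\mathcal N(E)=\int_I\nu(E_x)^2dx.
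\]
The $h$-th harmonic of $G_\theta$ contributes $\int_Ie(hx\xi)\int_{E_x}\hat G_\theta(h)\,d\nu\,dx$ to $\Phi_E$. By Plancherel's theorem this has $L^2(\mathbb R)$ norm at most $C|h|^{-3/2}\mathcal N(E)^{1/2}$. Hence $\|\Phi_E\|_2^2\le C\mathcal N(E)$. If $E$ is determined at time $l$, then (\ref{green}) gives
\begin{equation}\label{frozen}
\E_l\sum_{k=l+1}^{l+2^i}\Phi_E(S_k)^2\le C2^{i/2}\mathcal N(E).
\end{equation}
When there is a drift, the factor $2^{i/2}$ can be omitted.

We may assume $m=2^b$, and for notation $n=0$. Since $Y_k-Y_{k-1}$ is $\Phi_{\{\sigma\ge k\}}(S_k)$ minus its conditional mean, it suffices to bound $\E\sum_{k\le m}\Phi_{\{\sigma\ge k\}}(S_k)^2$. As in the Rademacher--Menshov inequality, use the binary expansion of $k-1$ to split $(0,k-1]$ into dyadic intervals $D$ of decreasing lengths. Then
\[
\Phi_{\{\sigma\ge k\}}=\Phi_{\{\sigma>0\}}-\sum_D\Phi_{\{\sigma\in D\}}.
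\]
An interval $D=(l-2^i,l]$ occurs only when $l<k\le l+2^i$, and the set $\{\sigma\in D\}$ is determined at time $l$. Moreover $\sum_{|D|=2^i}\mathcal N(\{\sigma\in D\})\le\mathcal N(\{\sigma>0\})$, as these sets are disjoint. So (\ref{frozen}) and Minkowski's inequality over $i$ yield
\[
\Bigl(\E\sum_{k\le m}\Phi_{\{\sigma\ge k\}}(S_k)^2\Bigr)^{1/2}\le C\sum_{i=0}^b2^{i/4}\mathcal N(\{\sigma>0\})^{1/2}.
\]
With a drift, the factors $2^{i/4}$ are absent.
\end{proof}

Put $\mathcal W(w,\theta)=(w+M_{4n}(\theta)-M_n(\theta))\one\{\tau_n(w,\theta)>4n\}$. This is nondecreasing in $w$, it vanishes at $w=0$, and $W_{4n}(\theta)=\mathcal W(W_n(\theta),\theta)$.

\begin{lemma}\label{box}
Let $n\ge1$, $0<\gamma\le1/2$, and let $Q\times J\subset I\times H$ be a rectangle. Assume that
\[
L\ge\max\bigl(|S_n|,\ \sqrt n+n|\E X_1|\bigr),\qquad L|Q|+|J|\le\Delta\le2.
\]
Put $\eta=(\sqrt\Delta+n^{-1/4})^{1-\gamma}$ and $\mathcal W^*=\sup_{\theta\in Q\times J}\mathcal W(w,\theta)$. Then
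\[
\E_n\mathcal W^*\le w+C\eta\sqrt n,\quad\ \PP_n(\mathcal W^*>0)\le C\Bigl(\frac w{\sqrt n}+\eta\Bigr),\quad\ \E_n(\mathcal W^*)^2\le\tfrac32w^2+Cn.
\]
\end{lemma}

\begin{proof}
Norms are taken under $\PP_n$, and maxima are over $n\le k\le4n$. Write $M_k'=M_k-M_n$, fix $\theta_0\in Q\times J$, and put
\[
\Omega=\sup_{\theta\in Q\times J}\max_k|M_k'(\theta)-M_k'(\theta_0)|,\qquad\Omega_0=\max_k|M_k'(\theta_0)|.
\]
Doob's inequality gives $\|\Omega_0\|_2\le C\sqrt n$. We first show that
\begin{equation}\label{osc}
\|\Omega\|_p\le C(\sqrt{n\Delta}+n^{1/4})\qquad(p\ge16).
\end{equation}
Given $\theta$ and $\theta'=(x',t')$, let $\delta(\xi)=|t-t'|+|x-x'|(1+|\xi|)$. For fixed $\xi$ and $i\ge1$, the indicators in $f_t((\xi+S_i)x)$ and $f_{t'}((\xi+S_i)x')$ differ only if $(\xi+S_i)x$ is within $Ci\delta(\xi)$ of $\mathbb Z\cup(\mathbb Z+t)$. This has unconditional probability at most $Ci\delta(\xi)$. Therefore
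\[
|P_xG_\theta(\xi x)-P_{x'}G_{\theta'}(\xi x')|\le C\sum_{i\ge1}\min(i\delta(\xi),e^{-ci})\le C\sqrt{\delta(\xi)}.
\]
As $G_\theta=f_t+P_xG_\theta$, we get $\E_{k-1}(d_k(\theta)-d_k(\theta'))^2\le C\delta(S_{k-1})$. Also $\|\max_k|S_k|\|_p\le CL$.

Divide $Q\times J$ into $4^i$ congruent rectangles by repeatedly halving both sides. Burkholder's inequality \cite[Theorem 2.11]{HH} bounds the $L^p$ norm of the maximum of a martingale by $C$ times the sum of the $L^p$ norms of its conditional square function and of its largest jump. For $\theta,\theta'$ in the same small rectangle it gives
\[
\bigl\|\max_k|M_k'(\theta)-M_k'(\theta')|\bigr\|_p\le C(\sqrt{n\Delta2^{-i}}+1).
\]
Choose a point in each rectangle and link it to the point of its parent, down to the level $i_0$ with $n^2\le2^{i_0}<2n^2$. The links contribute at most
\[
C\sum_{i\le i_0}4^{i/p}(\sqrt{n\Delta2^{-i}}+1)\le C(\sqrt{n\Delta}+n^{4/p})
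\]
to $\|\Omega\|_p$. On a rectangle of level $i_0$ with chosen point $(x,t)$, the oscillation of $M_k'$ is at most $C$ plus the number of $l\in(n,4n]$ for which $S_lx$ is within $C/n$ of $\mathbb Z\cup(\mathbb Z+t)$. Each of these events has probability at most $C/n$ given the past, so this number has bounded $L^p$ norm. Its maximum over the $4^{i_0}$ rectangles has norm at most $Cn^{4/p}$. This proves (\ref{osc}).

Taking $p$ large, we obtain $\PP_n(\Omega>\eta\sqrt n)\le C\eta^2$. Let $w'=w+\eta\sqrt n$. If $\Omega\le\eta\sqrt n$, then $\mathcal W^*\le\mathcal W(w',\theta_0)$. Together with (\ref{one}) and $\eta\sqrt n\ge1$, this gives the second assertion. In all cases $\mathcal W^*\le w+\Omega+\Omega_0$, which gives the third. Since also $\mathcal W(w',\theta_0)\ge w'-\Omega_0$, we have
\[
\mathcal W^*\le\mathcal W(w',\theta_0)+(\Omega+2\Omega_0)\one\{\Omega>\eta\sqrt n\}.
\]
The first assertion follows from $\E_n\mathcal W(w',\theta_0)\le w'+C_0$ and the Cauchy--Schwarz inequality.
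\end{proof}

Fix an interval $J\subset H$, and let $\mathcal D_i$ be the partition of $I$ into intervals of length $2^{-i}$. Put $V_j(Q)=\sup_{Q\times J}W_{4^j}$, and call $Q$ \emph{alive} at stage $j$ if $V_j(Q)>0$. The quantities
\[
y_j(i)=\sum_{Q\in\mathcal D_i}|Q|V_j(Q),\qquad a_j(i)=2^j\sum_{Q\in\mathcal D_i}|Q|\one\{V_j(Q)>0\}
\]
are nonincreasing in $i$. Whenever Lemma \ref{box} applies with $n=4^j$ and $|Q|=2^{-i}$, it gives
\begin{equation}\label{rec}
\E_{4^j}y_{j+1}(i)\le y_j(i)+C\eta a_j(i),\qquad\E_{4^j}a_{j+1}(i)\le C\bigl(y_j(i)+\eta a_j(i)\bigr).
\end{equation}
We shall iterate these bounds as follows. Let nonnegative numbers satisfy $y_{j+1}\le y_j+C\eta_ja_j$ and $a_{j+1}\le C(y_j+\eta_ja_j)$ for $j\ge j_0$, where $\eta_j\le1/(2C)$ is nonincreasing. Then $y_j+2C\eta_ja_j$ grows at most by the factor $1+2C^2\eta_j$ at each step. Hence
\begin{equation}\label{iter}
y_j+a_j\le C'(y_{j_0}+a_{j_0})\exp\Bigl(C'\sum_{j_0\le l<j}\eta_l\Bigr).
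\end{equation}

In the remaining three lemmas the steps have mean zero. The first two show that returns of the walk to the origin force fluctuations in the total mass of the surviving frequencies.

\begin{lemma}\label{cross}
Let $\E X_1=0$ and $\Lambda\ge1$. There are $c_\Lambda>0$ and $n_\Lambda$ such that, if $n\ge n_\Lambda$, $w\ge\sqrt n/\Lambda$ and $|S_n|\le\Lambda\sqrt n$, then $\sigma=\tau_n(w,\theta)\wedge4n$ satisfies
\[
\E_n|S_\sigma|-|S_n|\ge c_\Lambda\sqrt n.
\]
\end{lemma}

\begin{proof}
Say $S_n\ge0$; the other case is analogous. The left side equals $2\E_nS_\sigma^-$, so it is at least
\[
2\sqrt n\,\PP_n\Bigl(\min_{n\le k\le4n}(M_k-M_n)>-\sqrt n/\Lambda,\quad S_{4n}-S_n<-(\Lambda+1)\sqrt n\Bigr).
\]
Suppose this probability tends to zero along some sequence of $n\to\infty$, parameters $\theta$ and values of $S_n$. We may assume that $\Gamma_x(t,t)$ converges to some $\Gamma>0$. We have $\E_{k-1}d_kX_k=g(S_{k-1}x)$, with the centered function $g(y)=\E X_1G_\theta(y+X_1x)$. Sums of $O(n)$ consecutive values $g(S_kx)$ of a centered function are $O(\sqrt n)$ in $L^2$. Together with (\ref{cov}), this shows that the predictable covariation of the martingale
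\[
n^{-1/2}\bigl(M_{n+\lfloor nu\rfloor}-M_n,\ S_{n+\lfloor nu\rfloor}-S_n\bigr),\qquad0\le u\le3,
\]
converges in probability to $u\,\mathrm{diag}(\Gamma,\E X_1^2)$. Its jumps are $O(n^{-1/2})$. By the martingale invariance principle \cite[Theorem 7.1.4]{EK}, it converges in law to a pair of independent nondegenerate Brownian motions. Our event contains an open set of paths with positive limiting probability, a contradiction.
\end{proof}

\begin{lemma}\label{low}
Let $\E X_1=0$, $t\in H$ and $0<\varrho\le1$. Let $E\subset I$ be a Borel set and $E^\varrho$ its $\varrho$-neighbourhood. Let $\sigma_x\in[n,4n]$ be stopping times, and put $Y=\int_E(M_{\sigma_x}-M_n)(x,t)\,dx$. Then
\[
\int_E\bigl(\E_n|S_{\sigma_x}|-|S_n|\bigr)dx\le C\bigl(\sqrt n\,|E^\varrho|\,\E_nY^2\bigr)^{1/2}+C|E|(\varrho^{-1}+n\varrho^2).
\]
\end{lemma}

\begin{proof}
We compute the covariance of $Y$ with the sum of martingale differences
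\[
Z=\sum_{k=n+1}^{4n}\int_{E^\varrho}\bigl(e(-yS_k)-\varphi(-y)e(-yS_{k-1})\bigr)dy.
\]
By (\ref{green}) and Plancherel's theorem, $\E_n|Z|^2\le C\sqrt n\,|E^\varrho|$. Put $\Pi_x(u)=\E_n\sum_{n\le k<\sigma_x}e(uS_k)$. Then $|\Pi_x|\le3n$, and optional stopping gives
\begin{equation}\label{dynkin}
(1-\varphi(u))\Pi_x(u)=e(uS_n)-\E_ne(uS_{\sigma_x}).
\end{equation}
In particular $|\Pi_x(u)|\le C\max(1,u^{-2})$. Expanding $G_\theta$ in the conditional covariances of the increments of $Y$ and $Z$, we find
\[
\E_nYZ=\int_E\int_{E^\varrho}\sum_{h\ne0}\hat G_\theta(h)\bigl(\varphi(hx-y)-\varphi(hx)\varphi(-y)\bigr)\Pi_x(hx-y)\,dy\,dx.
\]
By (\ref{phi}), the absolute values of the coefficients of $\Pi_x$ in this series have a bounded sum. Since $x\in[4,5]$ and $y\in[3,6]$, we have $|hx-y|\ge2$ for $h\ne1$. So these terms contribute $O(|E|)$.

For $h=1$ put $u=x-y$. The range $|u|\ge\varrho$ contributes $O(|E|/\varrho)$. The whole range $|u|<\varrho$ is present for every $x\in E$. In it,
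\[
\varphi(u)-\varphi(x)\varphi(u-x)=1-|\varphi(x)|^2+O(|u|),\quad1-\varphi(u)=2\pi^2u^2\,\E X_1^2\,(1+O(|u|)).
\]
Now use (\ref{dynkin}), the symmetry $\Pi_x(-u)=\overline{\Pi_x(u)}$ and the formula $\int_{\mathbb R}(1-\cos2\pi u\xi)u^{-2}du=2\pi^2|\xi|$. They give
\begin{align*}
\int_{-\varrho}^\varrho\Pi_x(u)\,du
&=\int_{-\varrho}^\varrho\frac{\cos2\pi uS_n-\E_n\cos2\pi uS_{\sigma_x}}{2\pi^2u^2\,\E X_1^2}\,du+O(n\varrho^2)\\
&=\frac{\E_n|S_{\sigma_x}|-|S_n|}{\E X_1^2}+O(\varrho^{-1}+n\varrho^2).
\end{align*}
As $|\hat f_t(1)|=\pi^{-1}\sin\pi t\ge c$, we arrive at
\[
\frac{\E_nYZ}{\hat f_t(1)}=\int_E\frac{1-|\varphi(x)|^2}{1-\varphi(x)}\cdot\frac{\E_n|S_{\sigma_x}|-|S_n|}{\E X_1^2}\,dx+O\bigl(|E|(\varrho^{-1}+n\varrho^2)\bigr).
\]
The second factor in the integral is nonnegative. The first has real part at least $(1-|\varphi(x)|^2)/2\ge c$. Take real parts and apply the Cauchy--Schwarz inequality.
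\end{proof}

We can now prove the main estimate. It plays the part of Kolmogorov's bound for the survival of a critical branching process.

\begin{lemma}\label{hit}
Let $\E X_1=0$, $A\ge1$ and $0<\gamma<1/12$. For every interval $J\subset H$ of length at most $\eps$,
\[
\PP\bigl(\tau(\theta)=\infty\text{ for some }\theta\in I\times J\bigr)\le C\eps^{1/2-6\gamma}.
\]
Here and in the proof the constants may also depend on $A$.
\end{lemma}

\begin{proof}
We may assume that $\eps=2^{-m}$ with $m$ large. Put
\[
j_0=\lceil\gamma m\rceil,\qquad N=\lfloor\eps^{-(1-\gamma)/2}\rfloor,\qquad j_1=j_0+N,\qquad D=\eps^{-3\gamma}.
\]
For $j\ge j_0$ let $\chi_j$ be the indicator of the event that $|S_{4^l}|\le m2^l$ for all $j_0\le l\le j$. By Hoeffding's inequality, $\PP(\chi_{j_1}=0)\le C\eps$. For integers $\log_2m\le r\le2m$ define (the upper $r$ is an index)
\[
y_j^r=\chi_jy_j(j+r),\qquad a_j^r=\chi_ja_j(j+r),\qquad y_j=y_j^{2m},\qquad a_j=a_j^{2m}.
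\]
At $j=j_0$ all these are at most $C\eps^{-2\gamma}$. For $r\ge1+\log_2m$, (\ref{rec}) with $L=m2^j$ gives
\begin{equation}\label{rec2}
\E_{4^j}y_{j+1}^{r-1}\le y_j^r+C\eta_j^ra_j^r,\qquad\E_{4^j}a_{j+1}^{r-1}\le C(y_j^r+\eta_j^ra_j^r),
\end{equation}
where $\eta_j^r=\bigl((m2^{-r}+\eps)^{1/2}+2^{-j/2}\bigr)^{1-\gamma}$. The numbers $\eta_j=\eta_j^{2m}$ satisfy $\sum_{j=j_0}^{j_1}\eta_j\le C$. Hence monotonicity in $r$ and (\ref{iter}) yield
\begin{equation}\label{first}
\E y_j+\E a_j\le CD\qquad(j_0\le j\le j_1).
\end{equation}

With $q=1+1/m$, introduce the weights and weighted sums
\[
\hat y_j=\max_{j_0\le l\le j}q^{l-j}(1+y_l+a_l),\qquad\omega_j=\hat y_j^{-1-\gamma},\qquad\av\xi=\sum_{j=j_0}^{j_1}\E\,\omega_j\xi_j.
\]
We have $\omega_j\le1$ and $\omega_{j+1}\le q^2\omega_j$. So for nonnegative sequences adapted to $(\mathcal F_{4^j})$,
\begin{equation}\label{rule}
\E_{4^j}\xi_{j+1}\le\zeta_j\ \text{ for all }j\quad\Longrightarrow\quad\av\xi\le\E\xi_{j_0}+q^2\av\zeta.
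\end{equation}
All the sums below are finite, since the steps are bounded.

\emph{Step 1: the number of intervals alive.} Apply (\ref{rule}) to the first inequality of (\ref{rec2}) for $r=r_1+2,\dots,2m$, and to the second for $r=r_1+1$. Since $q^{4m}\le e^4$ and $a_j^r\le a_j^{r_1}$, we get
\[
\av{a^{r_1}}\le C\av y+CD+C\av{a^{r_1}}\sum_{r=r_1+1}^{2m}\eta_{j_0}^r.
\]
The last sum is at most $C(m2^{-r_1})^{1/4}+Cm\eps^{\gamma/4}$. Take $r_1$ to be $\lceil\log_2m\rceil$ plus a large constant, and write $\bar a_j=a_j^{r_1}\ge a_j$. The last term can then be absorbed, so that
\begin{equation}\label{s1}
\av{\bar a}\le C\av y+CD.
\end{equation}
When $\chi_j=1$, the number of intervals of $\mathcal D_{j+r_1}$ alive at stage $j$ is $2^{r_1}\bar a_j\le Cm\bar a_j$.

\emph{Step 2: returns to the origin.} Fix $t\in J$. At stage $j$ write $n=4^j$, and let $V_j(x)=\chi_jV_j(Q)$ for $x\in Q\in\mathcal D_{j+2m}$. Put $E_j=\{x:V_j(x)>0\}$, so that $y_j=\int V_j(x)\,dx$ and $a_j=2^j|E_j|$. Define $\sigma_x=\tau_n(V_j(x),(x,t))\wedge4n$ and
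\[
b_j=\int_{E_j}\bigl(\E_n|S_{\sigma_x}|-|S_n|\bigr)dx,\qquad z_j=2^{-j}\int_{E_j}\bigl(V_j(x)^2+S_n^2\bigr)dx.
\]
As $E_{j+1}\subset E_j$, the last assertion of Lemma \ref{box} gives $\E_nz_{j+1}\le\frac34z_j+Ca_j$. Since $z_{j_0}\le CD$, (\ref{rule}) implies $\av z\le C\av a+CD$.

Let $\Lambda\ge1$ and $x\in E_j$. If $\max(V_j(x),|S_n|)>\Lambda2^j$, then $V_j(x)\le(V_j(x)^2+S_n^2)/(\Lambda2^j)$. Otherwise either $V_j(x)<2^j/\Lambda$ or Lemma \ref{cross} applies. Integrating over $x$, we get
\[
y_j\le\Lambda^{-1}(z_j+a_j)+\Lambda c_\Lambda^{-1}b_j.
\]
Taking for $\Lambda$ a large constant and using (\ref{s1}), we conclude that
\begin{equation}\label{s2}
\av y+\av{\bar a}\le C\av b+CD.
\end{equation}

\emph{Step 3: the variance is large.} Consider the martingale
\[
Y_k=y_j+\int_{E_j}(M_{k\wedge\sigma_x}-M_n)(x,t)\,dx\ge-C_0\qquad(n\le k\le4n),
\]
and put $v_j=\E_n(Y_{4n}-y_j)^2$. Apply Lemma \ref{low} with $\varrho=\lambda2^{-j}$, where $\lambda\ge1$ is a constant and $m$ is so large that $2^{j_0}\ge\lambda^3$. By the count at the end of Step 1, $2^j|E_j^\varrho|\le C\lambda m\bar a_j$. Hence, with $C$ independent of $\lambda$,
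\[
b_j\le C(\lambda m\bar a_jv_j)^{1/2}+Ca_j/\lambda\le C\bar a_j/\lambda+C\lambda^2mv_j.
\]
For a large $\lambda$, (\ref{s2}) now gives
\begin{equation}\label{s3}
\av y+\av{\bar a}\le Cm\av v+CD.
\end{equation}

\emph{Step 4: the total weighted variance is small.} Let $\sigma=4n\wedge\inf\{k\ge n:Y_k\ge2\hat y_j\}$. On $\{\sigma<4n\}$, apply Lemma \ref{up} at time $\sigma$, with $\nu$ the unit mass at $t$. It gives
\[
\E_\sigma(Y_{4n}-Y_\sigma)^2\le Ca_j\le C\hat y_j^2\le C(Y_\sigma-y_j)^2.
\]
Thus $v_j\le C\,\E_n(Y_\sigma-y_j)^2$. The function $\psi(u)=(u+C_0+1)^{1-\gamma}$ is positive, increasing, concave and $1$-Lipschitz on $[-C_0,\infty)$. Both $y_j$ and $Y_\sigma$ lie in $[-C_0,2\hat y_j+C_0]$, where $\psi''\le-c\omega_j$. Therefore
\[
\E_n\psi(Y_{4n})\le\E_n\psi(Y_\sigma)\le\psi(y_j)-c\omega_jv_j.
\]
Let $Y^*=\sum|Q|\sup_{\theta\in Q\times J}\mathcal W(V_j(Q),\theta)$, the sum being over the $Q\in\mathcal D_{j+2m}$ contained in $E_j$. Then $Y^*$ dominates both $y_{j+1}$ and $Y_{4n}$, and $\E_n(Y^*-Y_{4n})\le C\eta_ja_j$ by Lemma \ref{box}. It follows that
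\[
\E_n\psi(y_{j+1})\le\psi(y_j)-c\omega_jv_j+C\eta_ja_j.
\]
Taking expectations, summing over $j$ and using (\ref{first}), we get $\av v\le CD$. So by (\ref{s3}),
\begin{equation}\label{s4}
\E\sum_{j=j_0}^{j_1}\omega_j(y_j+\bar a_j)\le CmD.
\end{equation}

\emph{Step 5: conclusion.} By (\ref{first}) and Markov's inequality, outside an event of probability $C\eps$ we have $\chi_{j_1}=1$ and $\hat y_j\le\eps^{-2}$ for all $j_0\le j\le j_1$. Suppose that this holds and that $\tau(\theta)=\infty$ for some $\theta\in I\times J$. Then $\bar a_j\ge2^{-r_1}\ge c/m$ for all these $j$.

Call $j$ a record if $\hat y_j=1+y_j+a_j$. At any other stage $\hat y_j=\hat y_{j-1}/q$. Since $1\le\hat y_j\le4^m$ and $q^m\ge2$, at most $2m^2$ consecutive stages can fail to be records. So there are at least $cN/m^2$ records. At each of them $y_j+\bar a_j\ge c\hat y_j/m$, and hence $\omega_j(y_j+\bar a_j)\ge c\eps^{2\gamma}/m$. The sum in (\ref{s4}) is thus at least $cN\eps^{2\gamma}/m^3$. By Markov's inequality, this has probability at most
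\[
Cm^4D\eps^{-2\gamma}/N\le C\eps^{1/2-6\gamma}.\qedhere
\]
\end{proof}

It remains to deduce the theorem, and we begin with the upper bounds. Fix an integer $A$.

Let $\E X_1=0$. Let $K\subset H$ be compact, and let $\beta\ge0$ satisfy $\dim K<\beta+1/2$. For small $\gamma$ we can cover $K$ by intervals $J_l\subset H$ with $\sum|J_l|^{\beta+1/2-6\gamma}$ arbitrarily small. Keep only those $J_l$ for which $I\times J_l$ meets $\{\tau=\infty\}$. By Lemma \ref{hit}, the expected sum of $|J_l|^\beta$ over the intervals kept is arbitrarily small. So the set of $t\in K$ with $\tau(x,t)=\infty$ for some $x\in I$ a.s.\ has dimension at most $\beta$, and it is a.s.\ empty if $\beta=0$. Taking countable unions proves the upper bounds and the emptiness statement in (iii). The case $K=\{t\}$ gives (ii).

Let $\E X_1\ne0$. Take a large integer $r$ and an interval $J\subset H$ with $|J|\le2^{-r}$. Apply (\ref{rec}) with $i=2j+r$, $L=C4^j$ and $\gamma=1/2$. Then $\eta\le C(2^{-r/4}+2^{-j/4})$, and (\ref{iter}) gives
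\[
\E a_j(2j+r)\le C_{A,r}\exp(C2^{-r/4}j).
\]
The frequencies $x$ with $\tau(x,t)=\infty$ for some $t\in J$ are covered by $2^{j+r}a_j(2j+r)$ intervals of length $2^{-r}4^{-j}$. So they a.s.\ form a set of dimension at most $1/2+C2^{-r/4}$. Cover $H$ by finitely many such $J$ and let $r\to\infty$. This gives $\dim\bigcup_s\mathcal B_s\le1/2$ a.s.

For the lower bounds we construct a random measure from a positive martingale, in the manner of Kahane \cite{Ka}. Let $\nu$ be a probability measure on $H$, let $\pi=dx\otimes\nu$, and for a rectangle $R\subset I\times H$ put $Y_k(R)=\int_RM_{k\wedge\tau}\,d\pi$. We use Frostman's theorem \cite[Chapter 8]{Ma}: the dimension of a compact set is the supremum of the $\beta\geq 0$ for which it carries a probability measure $\nu$ with finite $\beta$-energy $\iint|s-t|^{-\beta}d\nu\,d\nu$.

If $\E X_1=0$, fix $0<\beta<\dim K-1/2$ and choose $\nu$ on $K$ with finite $(\beta+1/2)$-energy. Apply Lemma \ref{up} on the time intervals $(2^i,2^{i+1}]$ and use (\ref{two}). We obtain
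\begin{align}
\sup_k\E Y_k(I\times J)^2&\le CA^{3/2}\iint_{J^2}\sum_{i\ge0}2^{-ci\sqrt{|t-s|}}\,d\nu(s)\,d\nu(t)\nonumber\\
&\le CA^{3/2}\iint_{J^2}\frac{d\nu(s)\,d\nu(t)}{\sqrt{|t-s|}}.\label{L1}
\end{align}
If $\E X_1\ne0$, fix $0<\beta<1/2$ and let $\nu$ be the unit mass at $t$. For $R=Q\times H$, (\ref{one}) gives
\[
\E\bigl(Y_{2n}(R)-Y_n(R)\bigr)^2\le CAn^{-1/2}\min\bigl(n|Q|^2,\ |Q|\log^2(2n)\bigr).
\]
The first bound holds because each of the $n$ increments is at most $C_0|\{x\in Q:\tau(x,t)>n\}|$ in absolute value, and the second comes from Lemma \ref{up}. Summing over $n=2^i$, and splitting at $n=1/|Q|$, we get
\begin{equation}\label{L2}
\sup_k\E Y_k(Q\times H)^2\le CA|Q|^{3/2}\log^2(2/|Q|).
\end{equation}

The rest of the argument is common to both cases. For fixed $\theta$ we have $\tau<\infty$ a.s.\ and $-C_0\le A+M_\tau\le0$. So
\[
\widetilde W_k(\theta)=A+M_{k\wedge\tau}-\E_k(A+M_\tau)
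\]
is a nonnegative martingale. It vanishes for $k\ge\tau$ and satisfies $\widetilde W_k\le W_k+C_0$. The measures $\mu_k=\widetilde W_k\,\pi$ obey
\begin{equation}\label{mu}
A\pi(R)\le\mu_k(R)-Y_k(R)\le(A+C_0)\pi(R),
\end{equation}
so their total masses are bounded in $L^2$. By martingale convergence for a countable dense set of continuous functions, $\mu_k$ a.s.\ converges weakly on $\bar I\times H$ to a measure $\mu$, and $\E_k\int\phi\,d\mu=\int\phi\,d\mu_k$ for continuous $\phi$. By the monotone class theorem this identity extends to all bounded $\mathcal F_k\otimes\text{Borel}$ measurable $\phi$. In particular $\mu_k(R)=\E_k\mu(R)\to\mu(R)$ a.s. If $\mu=0$, then (\ref{mu}) forces $\lim_kY_k(I\times H)\le-A$. So (\ref{L1}) or (\ref{L2}) gives
\begin{equation}\label{nonzero}
\PP(\mu=0)\le C_\nu A^{-1/2}.
\end{equation}

Next we locate $\mu$. Given integers $b,n\ge1$, let $\sigma(\theta)$ be the first $k\ge n$ with $W_k(\theta)\le b$. Then
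\[
\E\mu\{\sigma<\infty\}=\sum_{k\ge n}\E\mu_k\{\sigma=k\}\le(b+C_0)\int\PP(\tau(\theta)>n)\,d\pi,
\]
which tends to zero as $n\to\infty$. Hence a.s.\ we have $W_k(\theta)\to\infty$, and so $T_k(\theta)\to\infty$, for $\mu$-almost every $\theta$.

Let $\mu'$ be the projection of $\mu$ on the $t$-axis if $\E X_1=0$, and on the $x$-axis if $\E X_1\ne0$. Its $\beta$-energy is at most $C\sum_{i\ge0}2^{i\beta}\sum_D\mu'(D)^2$, where $D$ runs over the dyadic intervals of length $2^{-i}$. By (\ref{L1})--(\ref{mu}), the expectation of this sum is at most
\[
C_{A,\beta}\iint|t-s|^{-\beta-1/2}\,d\nu(s)\,d\nu(t),\qquad\text{respectively}\qquad C_A\sum_{i\ge0}(i+1)^22^{i(\beta-1/2)}.
\]
Both are finite. When $\mu\ne0$, the Borel set $\{\theta:T_k(\theta)\to\infty\}$ contains a compact subset of the support of $\mu$ with positive $\mu$-measure. Its projection has positive $\mu'$-measure, and therefore dimension at least $\beta$. This projection lies in $\mathcal L^*\cap K$ in the first case and in $\mathcal B_t^*$ in the second.

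These two sets do not depend on $A$. Letting $A\to\infty$ in (\ref{nonzero}), we see that their dimension is a.s.\ at least $\beta$. Now let $\beta$ increase to $\dim K-1/2$, respectively to $1/2$. Finally, the choices $K=[1/l,1-1/l]$, $l\ge3$, give $\dim\mathcal L^*=\dim\mathcal L=1/2$ a.s.\ when $\E X_1=0$. This proves the theorem. \qed

\end{document}
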